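# How Many Users Does a Prototype Hull Need? Tight High-Precision Bounds for Unseen Users in PAL

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAL reward model of Chen et al. (2025) represents each user as a convex combination of $K$ learned prototypes. Its guarantee for unseen users controls their average risk. We determine how many training users are needed for an *individual* guarantee, in which all but an $\varepsilon$ fraction of unseen users have excess risk at most $\tau$.

We study well-specified populations, and learners held to the true number of prototypes and the true norm bound. We assume that $K$ and the dimension $D$ exceed an absolute constant $C_0$, that $\varepsilon\le 1/(5K)$, and that $\tau\le K^{-C_0}$. For $K<D$, logistic responses, the Brier loss and enough comparisons per user, the answer is
$$\Theta\Big(\frac{K^2}{\varepsilon}\min\Big\{\ln\frac1\tau,\;K+\ln\frac1\varepsilon\Big\}\Big).$$
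PAL's empirical risk minimizer attains this rate, and no algorithm improves on it, even if it sees every training user exactly. The numerator therefore grows with precision until it is **cubic in $K$**.

We also study updating the prototypes as users arrive. In the worst case, the best deterministic learner leaves $(1/\tau)^{\Theta(K)}$ users at distance more than $\tau$ from its hull. The best randomized learner leaves $\Theta(K^2\ln(1/\tau))$ in expectation.

## 1 Introduction

Personalized reward models are meant to serve people who took no part in training. PAL (Chen et al., 2025) does this by learning $K$ prototypes from $N$ training users and fitting only a weight vector for each newcomer. With $m$ comparisons per user, their Theorem 2 bounds the average excess risk of unseen users by
$$\tilde O\Big(\sqrt{(D^2+DK^2)/N}+\sqrt{K/m}\Big).\tag{1}$$
Chen et al. point out that users outside the learned convex hull cannot be represented, and they suggest continual learning of the prototypes as a remedy. An average says little about how many such users there are. This motivates the following goal.

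> **Goal:** Determine how many users any algorithm must see before its prototypes represent nearly every new user.

**Our Contributions.** Throughout, the population lies in the hull of $K$ norm-bounded prototypes, and the learner must use $K$ prototypes with the same bound. The results hold for large enough $K$ and $D$, and for small $\varepsilon$ and $\tau$, as specified in condition (R) of Section 3.

1. We find, **up to absolute constants**, the number of exactly observed users needed to bring a $1-\varepsilon$ fraction of the population within distance $\tau$ of the learned hull (Theorem 1).

2. We deduce the **optimal individual version of (1)** for $K<D$, logistic responses, the Brier loss and large $m$ (Theorem 2). The dependence on $D$ disappears, but the factor $K^2$ is necessary, and at high precision it becomes $K^3$.

3. We give **matching bounds for continual prototype learning**, up to constants for randomized learners and up to constants in the exponent for deterministic ones (Theorem 3).

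**Background.** The closest earlier result concerns the VC dimension of $k$-vertex polytopes in $\mathbb R^d$. Kupavskii (2020) bounded it by $8d^2k\log_2k$. Kalmanovich & Kontorovich (2026) showed that for full-dimensional polytopes with $d\ge4$ it is of order $dk\log\binom kd$, which is cubic when $k=2d$.

Their lower bound does not imply ours. Shattering obstructs a learner that must *exclude* some points, whereas a reward model loses nothing by covering too many users. Indeed, Proposition 4 shows that a rescaled copy of our class, with the same VC dimension, covers the same populations from $\tilde O(K/\varepsilon)$ users. We must therefore build many pairs of users such that a hull can contain any one choice from each pair, while no hull that serves the rest of the population contains both members of a pair.

## 2 Covering Unseen Users with Prototypes

Let $\mathcal Q$ be the set of $D\times K$ matrices whose columns, the prototypes, have norm at most $1$. Put $r=\min(K,D)$. In linear PAL-A, with the scaling $\zeta_M=D$, $\zeta_v=\sqrt D$ used in (1), the score difference of a pair of items is
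$$\Phi_{\mathbf M,\mathbf v}(\mathbf x_l,\mathbf x_r)=\mathbf x_l^\top\mathbf M\mathbf x_l-\mathbf x_r^\top\mathbf M\mathbf x_r+\sqrt D\,\langle\mathbf x_l-\mathbf x_r,\mathbf v\rangle .$$
Here $\mathbf M\succeq0$, $\|\mathbf M\|_F\le D$, and $\mathbf v=\mathbf Q\mathbf w$ with $\mathbf Q\in\mathcal Q$ and $\mathbf w\in\Delta^{K-1}$. We identify a user with the vector $\mathbf v$.

**Coverage.** We say that $\mathbf Q$ *$\tau$-covers* $\mathbf v$ if $\operatorname{dist}(\mathbf v,\operatorname{conv}\mathbf Q)\le\tau$. A distribution $\eta$ of users is *realizable* if it is supported on $\operatorname{conv}\mathbf Q^*$ for some $\mathbf Q^*\in\mathcal Q$. Write $\operatorname{miss}_\tau(\mathbf Q)$ for the $\eta$-mass that $\mathbf Q$ does not $\tau$-cover.

Let $N_{\rm cov}(\varepsilon,\tau)$ be the least $N$ for which some possibly randomized learner does the following. Given $N$ i.i.d. points from any realizable $\eta$, it returns $\widehat{\mathbf Q}\in\mathcal Q$ with $\operatorname{miss}_\tau(\widehat{\mathbf Q})\le\varepsilon$ with probability at least $0.9$.

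**Individual risk.** As in Chen et al., items are independent and uniform on $\mathbb S^{D-1}$. All users share an unknown $\mathbf M^*$. User $\mathbf v$ answers $y=1$ with probability $h(\Phi_{\mathbf M^*,\mathbf v})$ and $y=-1$ otherwise, where $h(t)=1/(1+e^{-t})$. A score $\Phi$ incurs the Brier loss $\ell(y\Phi)$, where $\ell(t)=h(-t)^2$. This loss takes values in $[0,1]$ and is $\frac12$-Lipschitz.

Given $(\mathbf M,\mathbf Q)$, a new user's weights are fitted by empirical risk minimization (ERM) on $m$ comparisons. Let $\mathcal E(\mathbf M,\mathbf Q;\mathbf v)\ge0$ be the expected risk of this fit minus the risk of the user's true score. With the oracle benchmark used in its proof, (1) bounds the mean of $\mathcal E$.

Let $N_{\rm ind}(\varepsilon,\tau)$ be the least $N$ such that, for some $m$, some learner given $m$ comparisons from each of $N$ i.i.d. users returns an admissible $(\widehat{\mathbf M},\widehat{\mathbf Q})$ with
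$$\eta\{\mathbf v:\mathcal E(\widehat{\mathbf M},\widehat{\mathbf Q};\mathbf v)>\tau\}\le\varepsilon .$$
This must hold with probability at least $0.9$, for every $\mathbf M^*$ and every realizable $\eta$.

## 3 User Complexity of Learning Prototypes

### 3.1 Theoretical Guarantees

For a sufficiently large absolute constant $C_0$, we assume
$$r\ge C_0,\qquad 0<\varepsilon\le\frac1{5K},\qquad 0\le\tau\le K^{-C_0}.\tag{R}$$
The middle condition forbids abandoning a group that makes up a $1/K$ share of the population. The symbol $\asymp$ hides only absolute constants. Proofs are in Appendix A.

**Coverage of unseen users.** Define
$$\Gamma(\varepsilon,\tau)=Kr\,\min\Big\{\ln\frac1\tau,\;r\ln\frac{2K}r+\ln\frac1\varepsilon\Big\},$$
with $\ln(1/0)=\infty$.

**Theorem 1.** *(Coverage) Under (R), $N_{\rm cov}(\varepsilon,\tau)\asymp\Gamma(\varepsilon,\tau)/\varepsilon$. The upper bound is attained by returning any $\widehat{\mathbf Q}\in\mathcal Q$ whose hull contains the sample.*

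The prototypes have $\Theta(Kr)$ effective parameters. Each further bit of precision costs on the order of $Kr/\varepsilon$ users, until the second term of the minimum takes over.

**Individual generalization for unseen users.**

**Theorem 2.** *(Individual risk) Assume (R), $\tau>0$ and $K<D$. In the model of Section 2,*
$$N_{\rm ind}(\varepsilon,\tau)\asymp\frac{K^2}{\varepsilon}\min\Big\{\ln\frac1\tau,\;K+\ln\frac1\varepsilon\Big\}.$$
*The lower bound holds for every $m$. The upper bound is attained by joint ERM over $\mathbf M$, $\mathbf Q$ and the weights, with $m$ polynomial in $D$, $1/\varepsilon$ and $1/\tau$.*

For comparison, (1) and Markov's inequality give this guarantee from $O((D^2+DK^2)/(\varepsilon\tau)^2)$ users. Theorem 2 shows exactly how far that can be improved. When $D=K+1$ the whole shared model has $O(K^2)$ parameters, yet every algorithm needs $\Omega(K^3/\varepsilon)$ users once $\tau$ is also at most $e^{-K}$.

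**Continual learning of prototypes.** In each round the learner announces some $\mathbf Q\in\mathcal Q$ and then observes the next user exactly. A *miss* is a round in which this user is not $\tau$-covered. The sequence of users is fixed in advance, has any finite length, and lies in $\operatorname{conv}\mathbf Q^*$ for some $\mathbf Q^*\in\mathcal Q$.

**Theorem 3.** *(Continual learning) Let $r\ge C_0$ and $0<\tau\le K^{-C_0}$. The optimal worst-case number of misses is $(1/\tau)^{\Theta(r)}$ for deterministic learners. For randomized learners it is $\Theta(Kr\ln(1/\tau))$ in expectation.*

The deterministic bound is polynomially related to the size of a $\tau$-net of the whole $r$-dimensional ball. Neither bound saturates as $\tau\to0$, so exact coverage admits no finite miss bound.

**The role of the norm bound.**

**Proposition 4.** *(Relaxed prototypes) Let $\varepsilon\le1/2$ and let $\eta$ be realizable. If the learner's $K$ prototypes may have norm $2r+1$, then $O(r\ln(1/\varepsilon)/\varepsilon)$ exactly observed users suffice for $\operatorname{miss}_0\le\varepsilon$ with probability $0.9$.*

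### 3.2 Overview of the Lower Bounds

Membership in a hull is a linear program. The prototypes supply its matrix and the user supplies its right-hand side. We first place $K$ users near the unit sphere so that any hull covering them must implement a program of our choice. The learner remains free to choose only one table of coefficients (Lemma A.5).

Each table entry stores many bits, and a user can assert the value of one of them. The decoder takes a pair $(x,y)$, enforces $y\ge x^2$, and is unambiguous when $y=x^2$. The difficulty is that a learner could try to satisfy contradictory assertions by making $y>x^2$.

We prevent this by storing each entry twice, as $\theta$ and $\theta'$. One assertion feeds the decoder $(\theta,\theta\theta')$, and its negation feeds it $(\theta',\theta\theta')$. By the AM–GM inequality, the average of these two inputs has $y\le x^2$, so the two assertions cannot both hold (Lemma A.6).

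## 4 Related Work

Canal et al. (2022) analyze joint metric and preference learning for seen users. The bound (1) builds on Maurer et al. (2016), and Maurer et al. (2013) treat the closely related case of $\ell_1$-constrained weights. These works, like Aliakbarpour et al. (2023) and Barreto et al. (2025), control risk averaged over tasks or users. Najafi et al. (2021) estimate a simplex from uniformly distributed samples. Our coverage problem assumes no density and is a realizable instance of the "estimating the maximum" problem of Ben-David et al. (2019).

Several of our ingredients are known. The upper bound in Theorem 1 combines a net with the sign-pattern argument of Kupavskii (2020), extended to neighborhoods of polytopes. Bit extraction is a standard route to VC lower bounds (Bartlett et al., 1998), and Kalmanovich & Kontorovich (2026) obtain their large shattered sets from deformed products. Our decoder is a relative of the compact approximations of the circle by Ben-Tal & Nemirovski (2001) and of the parabola by Yarotsky (2017). Polytope containment is known to encode multiplication (Shitov, 2016; Dobbins et al., 2019). Coupon-collector lower bounds for proper learning appear in Bousquet et al. (2020). Proposition 4 uses the maximum-volume idea behind barycentric spanners (Awerbuch & Kleinberg, 2008), and the randomized upper bound in Theorem 3 is randomized halving.

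The new ingredient is the construction of mutually exclusive users from positive examples and the norm bound alone, with errors controlled well enough to give the optimal dependence on $\tau$.

## 5 Conclusions

Under (R), PAL's training rule uses the optimal number of users for individual guarantees. That number can exceed what parameter counting suggests by a factor of order $K$.

The hard populations are worst-case constructions with features at very fine scales, and we have not optimized $C_0$. We do not determine the rates for $\tau>K^{-C_0}$ or $\varepsilon>1/(5K)$. The lower bounds also do not apply to learners with spare prototypes. Proposition 4 shows that relaxing the norm bound helps greatly, and the value of a few extra prototypes remains open.

## A Proofs

**Additional notation.** Decreasing $\tau$ makes coverage harder, so in the lower bounds we may assume $\tau>0$. Put $\rho=\sqrt\tau$. We write $O_K(x)$ for a quantity of absolute value at most $K^Cx$, where $C$ is an absolute constant independent of $C_0$. We write $a\approx b$ for $a-b=O_K(\rho)$. The constant $C_0$ is chosen last, so that every $O_K(\rho)$ term below is smaller than $\frac12\tau^{1/4}$.

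A **$(V,H)$-trap**, for $H\ge2$, consists of at most $2K$ points called *anchors*, together with points $\mathbf v_{c,k}$ for *cells* $c\in[V]$ and $k\in\{0,\dots,H\}$. It must have two properties.

- **(T1)** For every $\sigma\in[H]^V$, the hull of some $\mathbf Q\in\mathcal Q$ contains all anchors and all $\mathbf v_{c,k}$ with $k\ne\sigma_c$.
- **(T2)** If $\mathbf Q\in\mathcal Q$ $\tau$-covers all anchors, then every cell has a point that $\mathbf Q$ does not $\tau$-cover.

Points may coincide. Section A.5 constructs two families of traps.

### A.1 Coverage of Unseen Users

*Proof of Theorem 1.* Some $\widehat{\mathbf Q}\in\mathcal Q$ contains the sample in its hull, because $\mathbf Q^*$ does. The upper bound therefore follows from Lemma A.1.

For the lower bound, take a $(V,H)$-trap with $H\le1/(16\varepsilon)$, and apply Lemma A.2 with $\mu=8\varepsilon/V$. Since $W\le1$ and $\mathbb EW\ge1/4$, we have $\Pr(W>1/8)\ge1/7$. On that event $\operatorname{miss}_\tau>\varepsilon$. Hence
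$$N_{\rm cov}>\frac{V\ln H}{16\varepsilon}.$$

Lemma A.6 gives a trap with $V\ln H\gtrsim Kr\min\{\ln\frac1\tau,r\ln\frac{2K}r\}$. Lemma A.7, with $H=\lfloor\min\{\tau^{-1/8},1/(16\varepsilon)\}\rfloor$, gives one with $V\ln H\gtrsim Kr\min\{\ln\frac1\tau,\ln\frac1\varepsilon\}$. The theorem follows because $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$. $\square$

**Lemma A.1.** *Assume (R) and $N\ge C\,\Gamma(\varepsilon,\tau)/\varepsilon$ for a large absolute constant $C$. With probability at least $0.95$ over a sample from a realizable $\eta$, every $\mathbf Q\in\mathcal Q$ that $(\tau/2)$-covers the sample has $\operatorname{miss}_\tau(\mathbf Q)\le\varepsilon$.*

*Proof.* Let $U$ be the column span of $\mathbf Q^*$. Fix a subspace $U'\supseteq U$ of dimension $r'=\min(D,2K)\in[r,2r]$. For every $\mathbf Q$, some orthogonal map fixes $U$ pointwise and sends the columns of $\mathbf Q$ into $U'$. This map preserves distances to all users, so it suffices to consider prototypes in $U'$. We treat the two terms of the minimum in $\Gamma$ separately.

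*First term.* Round the prototypes to a $(\tau/4)$-net of the unit ball of $U'$. There are at most $(9/\tau)^{Kr'}$ rounded matrices. Except with probability $(9/\tau)^{Kr'}e^{-\varepsilon N}$, each one that $(3\tau/4)$-covers the sample has $\operatorname{miss}_{3\tau/4}\le\varepsilon$. Undoing the rounding proves the claim for $N\ge CKr\ln(1/\tau)/\varepsilon$.

*Second term.* Apply Carathéodory's theorem to the nearest point of the hull. It shows that $\mathbf Q$ $(\tau/2)$-covers $\mathbf v$ exactly when some set $S$ of at most $r+1$ prototypes meets three conditions:

- $S$ is affinely independent;
- the projection of $\mathbf v$ onto $\operatorname{aff}S$ has nonnegative barycentric coordinates;
- this projection is within $\tau/2$ of $\mathbf v$.

By Gram determinants and Cramer's rule, the signs of at most $r+3$ polynomials of degree at most $2r+2$ in $\mathbf Q$ decide these conditions. There are $\exp(O(r\ln(2K/r)))$ sets $S$.

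Any $P\ge k\ge2$ polynomials of degree at most $t$ in $k$ variables have at most $(50tP/k)^k$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Take $k=Kr'$. The maximum number $\Pi$ of coverage patterns on $2N$ points then satisfies
$$\ln\Pi=O\Big(Kr\Big(r\ln\frac{2K}r+\ln\frac N{Kr}\Big)\Big).$$
For $N\ge8/\varepsilon$, the probability that some set of the class contains the sample but misses mass greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon N/2}$ (Blumer et al., 1989).

Write $N=xKr\Lambda/\varepsilon$ with $\Lambda=r\ln(2K/r)+\ln(1/\varepsilon)$. Then $\ln\Pi=O(Kr(\Lambda+\ln x))$, while $\varepsilon N=xKr\Lambda$. The failure probability is below $0.05$ for all $x\ge C$. $\square$

**Lemma A.2.** *Given a $(V,H)$-trap and $0<\mu\le1/(2VH)$, there is a random realizable population with the following property. For any learner using $N\le\ln H/(2\mu)$ users, there is a random variable $W\in[0,1]$ with $\mathbb EW\ge1/4$ and*
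$$\operatorname{miss}_\tau(\widehat{\mathbf Q})\ge\min\{1/(4K),\;V\mu W\}.$$

*Proof.* Draw $\sigma$ uniformly from $[H]^V$. Give mass $\mu$ to each of the $VH$ points $\mathbf v_{c,k}$ with $k\ne\sigma_c$. Divide the remaining mass equally among the anchors, so that each receives at least $1/(4K)$. This population is realizable by (T1). We also reveal to the learner the index of each sampled point.

Let $\hat\sigma_c$ be the first index in cell $c$ whose point is not $\tau$-covered by $\widehat{\mathbf Q}$, or $0$ if there is none. Let $W$ be the fraction of cells with $\hat\sigma_c\ne\sigma_c$. Either an anchor is missed, or by (T2) each of these cells contributes missed mass $\mu$. This gives the displayed inequality.

Given the sample, $\sigma_c$ is uniform on the indices of $[H]$ not observed in cell $c$. Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998), and $(1-\mu)^N\ge e^{-2\mu N}\ge1/H$. So the probability that all $H-1$ indices of $[H]\setminus\{\sigma_c\}$ are observed is at most
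$$\big(1-(1-\mu)^N\big)^{H-1}\le(1-1/H)^{H-1}\le\tfrac12 .$$
Otherwise at least two candidates remain, and $\hat\sigma_c$ is wrong with conditional probability at least $1/2$. $\square$

### A.2 Individual Generalization

*Proof of Theorem 2.* **Lower bound.** A learner that observes users exactly can simulate any number of their comparisons under $\mathbf M^*=\mathbf I$. By Lemma A.3,
$$\mathcal E(\mathbf M,\mathbf Q;\mathbf v)\ge2c_1\operatorname{dist}(\mathbf v,\operatorname{conv}\mathbf Q)^2$$
for every $\mathbf M$. For small $\tau$, a user with $\mathcal E\le\tau$ is therefore $\tau^{1/3}$-covered. Thus $N_{\rm ind}(\varepsilon,\tau)\ge N_{\rm cov}(\varepsilon,\tau^{1/3})$, and Theorem 1 applies after tripling $C_0$.

**Upper bound.** Take $N=\lceil C\Gamma/\varepsilon\rceil>K$. We use two results of Chen et al. (2025), with Lipschitz constant $L=1/2$.

- By their Theorem 1, with probability $0.95$ the excess risk of joint ERM, averaged over training users, is at most
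$$\nu_m=12L\sqrt{\frac{(D^2+KN+KD)\ln(N+D)}{Nm}}+\sqrt{\frac{2\ln40}{Nm}} .$$
- By their Lemma C.9, applied to a single user, the expected risk of the fitted weights exceeds their expected empirical risk by at most $3L\sqrt{K/m}$. It therefore exceeds the risk of the best weights by at most the same amount.

Choose $m$ so that $N\nu_m\le c_1\tau^2/2$ and $3L\sqrt{K/m}\le\tau/2$. A polynomial $m$ suffices. The excess risks of the training users are nonnegative, so each is at most $N\nu_m$. By Lemma A.3, every training user $i$ satisfies
$$\|\Phi_{\widehat{\mathbf M}-\mathbf M^*,\mathbf 0}\|_2^2+2\|\widehat{\mathbf Q}\widehat{\mathbf w}^{(i)}-\mathbf v_i\|^2\le\tau^2/2 .$$
So $\widehat{\mathbf Q}$ $(\tau/2)$-covers the training users. By Lemma A.1 and a union bound, with probability $0.9$ it also $\tau$-covers a $1-\varepsilon$ fraction of the population. Each covered user has $\mathcal E\le(\tau^2/2+2\tau^2)/16+\tau/2\le\tau$. $\square$

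**Lemma A.3.** *Let $\Phi=\Phi_{\mathbf M,\mathbf v'}$ and $\Phi^*=\Phi_{\mathbf M^*,\mathbf v}$ be admissible scores, and let $\|\cdot\|_2$ be the $L^2$ norm over item pairs. For an absolute $c_1>0$, the excess risk of $\Phi$ for user $\mathbf v$ lies between $c_1\|\Phi-\Phi^*\|_2^2$ and $\frac1{16}\|\Phi-\Phi^*\|_2^2$. Moreover,*
$$\|\Phi-\Phi^*\|_2^2=\|\Phi_{\mathbf M-\mathbf M^*,\mathbf 0}\|_2^2+2\|\mathbf v'-\mathbf v\|^2 .$$

*Proof.* The quadratic part of a score is even and the linear part is odd, so they are orthogonal. Together with $\mathbb E\,\mathbf x\mathbf x^\top=\mathbf I/D$, this gives the identity. The excess Brier risk equals $\mathbb E(h(\Phi)-h(\Phi^*))^2$, and $h'\le1/4$ gives the upper bound.

For the lower bound, $\operatorname{Var}(\mathbf x^\top\mathbf M\mathbf x)\le2\|\mathbf M\|_F^2/(D(D+2))\le2$. Both scores therefore have second moment at most $6$, and the event $E=\{|\Phi|,|\Phi^*|\le t\}$ fails with probability at most $12/t^2$.

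Write $\Psi=\Phi-\Phi^*=f(\mathbf x_l)-f(\mathbf x_r)$, where $f$ is a centered polynomial of degree at most two. On the sphere, $\|f\|_4\le C\|f\|_2$ with $C$ independent of $D$ (Beckner, 1992). Hence $\|\Psi\|_4\le C_1\|\Psi\|_2$ for an absolute $C_1$. With $t=7C_1^2$, Cauchy–Schwarz gives $\mathbb E[\Psi^2\mathbf 1_{E^c}]\le\frac12\|\Psi\|_2^2$. On $E$ we have $|h(\Phi)-h(\Phi^*)|\ge h'(t)|\Psi|$. Take $c_1=h'(t)^2/2$. $\square$

### A.3 Continual Learning

*Proof of Theorem 3.* **Deterministic learners.** Always announce a hull containing all previous users. The missed users are then more than $\tau$ apart and lie in an $r$-dimensional unit ball. There are at most $(3/\tau)^r$ of them. The lower bound is Lemma A.8.

**Randomized lower bound.** Take the trap of Lemma A.7 with $H=\lfloor\tau^{-1/8}\rfloor$. Draw users i.i.d. from the population of Lemma A.2, with $\mu=\min\{1/(2VH),1/(4KV)\}$. Each of the first $\lfloor\ln H/(2\mu)\rfloor+1$ rounds is a miss with probability at least $V\mu/4$. The expected total is at least $V\ln H/8\gtrsim Kr\ln(1/\tau)$.

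**Randomized upper bound.** Apply Gram–Schmidt to the users as they arrive. This assigns each user coordinates in $\mathbb R^r$, padded with zeros. The final orthonormal system extends to a basis of an $r$-dimensional space containing the columns of $\mathbf Q^*$.

Take as candidates all $K$-tuples from a $\tau$-net of the unit ball of $\mathbb R^r$. There are at most $(3/\tau)^{Kr}$ candidates, and the one nearest to $\mathbf Q^*$ $\tau$-covers every user's coordinate vector.

In each round, choose uniformly among the candidates that have $\tau$-covered all users so far. Embed the choice in $\mathbb R^D$ by a linear isometry that agrees with the current partial basis. The span of the users grows in at most $r$ rounds. In every other round, the probability of a miss is the fraction $f_t$ of surviving candidates that are eliminated. Finally,
$$\sum_tf_t\le-\sum_t\ln(1-f_t)\le Kr\ln(3/\tau).\qquad\square$$

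### A.4 Relaxed Prototypes

*Proof of Proposition 4.* Among sample points, choose $\mathbf u_1,\dots,\mathbf u_s$ forming a simplex of maximum volume in the sample's affine hull. Then $s\le\min(K,r+1)$. Replacing $\mathbf u_k$ by a sample point $\mathbf v$ multiplies the volume by $|\lambda_k|$, where $\lambda$ is the barycentric coordinate vector of $\mathbf v$. Hence $\lambda_k\ge-1$.

Put $\mathbf q_k=(s+1)\mathbf u_k-\sum_l\mathbf u_l$, repeating prototypes if $s<K$. These points have norm at most $2s-1$, and $\mathbf v=\sum_k\frac{\lambda_k+1}{s+1}\mathbf q_k$ lies in their hull.

The output contains the sample and is determined by at most $r+1$ sample points. By a union bound, it misses mass greater than $\varepsilon$ with probability at most $\sum_{s\le r+1}\binom Ns(1-\varepsilon)^{N-s}$. This is below $0.1$ for the stated $N$. $\square$

### A.5 Key Lemmas

**Definition A.4.** A *program* has $n$ variables $z$, disjoint nonempty sets $I$ and $J$ of *input* and *output* variables, and $p$ linear forms in $z$. The forms have integer coefficients of absolute value at most $K^2$. The program *fits* if
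$$n+2p+|J|+5\le K\quad\text{and}\quad2p+|J|+4\le D .$$
A *request* assigns to each form a closed subinterval of $[-K^3,K^3]$. Forms that we do not mention receive the whole interval, which imposes no restriction on $z\in[0,1]^n$.

A *table* $\Theta\in[0,1]^{J\times I}$ *satisfies* a request if some $z\in[0,1]^n$ has $z_J=\Theta z_I$ and puts every form in its interval. A real matrix $\widehat\Theta$ *nearly satisfies* a request if some $z\ge0$ with entries $O_K(1)$ has $z_J\approx\widehat\Theta z_I$ and puts every form within $O_K(\rho)$ of its interval.

**Lemma A.5.** *For every program that fits, there are $K$ points, called pins, and a point $\mathbf v(\mathsf R)$ for each request $\mathsf R$, with the following properties.*

*(a) For every table $\Theta$, the hull of some $\mathbf Q\in\mathcal Q$ contains the pins and the points of all requests that $\Theta$ satisfies.*

*(b) If $\widehat{\mathbf Q}\in\mathcal Q$ $\tau$-covers the pins, then a single matrix $\widehat\Theta$ with entries $O_K(1)$ nearly satisfies every request whose point is $\tau$-covered by $\widehat{\mathbf Q}$.*

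*Proof.* **Standard form.** Let $s=|J|$. Add an output $z_0$ and put $J_0=J\cup\{0\}$. Extend each table by $\Theta_{0i}=s-\sum_{j\in J}\Theta_{ji}\ge0$, so that all its columns sum to $s$. Add the equation
$$\sum_{j\in J_0}z_j=s\sum_{i\in I}z_i.\tag{2}$$
Replace each interval constraint by two equations with nonnegative slack variables. Add idle variables until there are $K-s-3$ variables. Since the program fits, at least one is idle.

Label the variables $1,\dots,K-s-3$, giving label $1$ to an idle variable. Add the equation $\sum_l\operatorname{label}(l)\,z_l=K^6$.

A request now reads $\mathbf Az=\mathbf b$, where only $\mathbf b$ depends on the request. The matrix $\mathbf A$ has $2p+2$ rows. Its columns $\mathbf A_l$ are distinct nonzero integer vectors of norm at most $K^3$.

Any assignment showing that a table satisfies the request extends to a nonnegative solution with $\|z\|_1\le K^6$. Indeed, the variables with labels above $1$ can be taken at most $2K^3$. They contribute at most $2K^5$ to the last equation, and the variable with label $1$ supplies the rest.

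**Construction.** Inside $\mathbb R^D$, take a copy of $\mathbb R^{2p+2}$ and orthonormal vectors $\mathbf e_\star$ and $(\mathbf e_j)_{j\in J_0}$ orthogonal to it. Let $\mathbf c_l$ be the unit vector obtained from $K^{-3}\mathbf A_l$ by adding a nonnegative multiple of $\mathbf e_\star$. The $K$ unit vectors $\mathbf c_l$, $\pm\mathbf e_\star$ and $\mathbf e_j$ are called *sites*. They are at least $K^{-3}$ apart.

Put $\gamma=\sqrt{1-\rho^2}$ and $\kappa=K^{-6}/2$. For a table $\Theta$, use the prototypes $\pm\mathbf e_\star$, all $\mathbf e_j$, and
$$\mathbf q_l=\begin{cases}\gamma\mathbf c_l-\frac\rho s\sum_{j\in J_0}\Theta_{jl}\mathbf e_j,&l\in I,\\[2pt]\gamma\mathbf c_l+\frac\rho s\mathbf e_l,&l\in J_0,\\[2pt]\gamma\mathbf c_l,&\text{otherwise.}\end{cases}$$
All have norm at most $1$. The pin of an input $l$ is $\gamma\mathbf c_l/(1+\rho)$. Every other prototype is its own pin. The pins do not depend on $\Theta$. Finally, set $\mathbf v(\mathsf R)=\kappa\gamma K^{-3}\mathbf b$.

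**Proof of (a).** The pin of an input $l$ is the convex combination
$$\frac1{1+\rho}\Big(\mathbf q_l+\frac\rho s\sum_j\Theta_{jl}\mathbf e_j\Big).$$
For a satisfied request, give $\mathbf q_l$ weight $\kappa z_l$. These weights total at most $1/2$. The $\mathbf e_j$ coordinates cancel because $z_{J_0}=\Theta z_I$, so the weighted sum is $\mathbf v(\mathsf R)+t\mathbf e_\star$ with $0\le t\le1/2$. The remaining weight is at least $1/2$, and it can be divided between $\pm\mathbf e_\star$ to cancel $t\mathbf e_\star$.

**Proof of (b), step 1: each pin fixes one prototype.** For a pin $\mathbf a$, put $\mathbf u=\mathbf a/\|\mathbf a\|$ and $\delta_{\mathbf a}=1-\|\mathbf a\|+\rho^2$. Then $\delta_{\mathbf a}\le2\rho$ for input pins, and $\delta_{\mathbf a}\le2\rho^2$ for the others. Each $\mathbf u$ is within $2\rho$ of its site, so these directions are at least $K^{-3}/2$ apart.

Take convex weights $w$ with $\|\mathbf a-\sum_kw_k\hat{\mathbf q}_k\|\le\rho^2$. Since $\|\hat{\mathbf q}_k\|\le1$,
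$$\sum_kw_k\|\hat{\mathbf q}_k-\mathbf u\|^2\le2-2\Big\langle\mathbf u,\sum_kw_k\hat{\mathbf q}_k\Big\rangle\le2\delta_{\mathbf a}.\tag{3}$$
So some prototype lies within $2\sqrt\rho<K^{-3}/4$ of $\mathbf u$. There are $K$ pins and $K$ prototypes, so this matches them bijectively.

Every other prototype is at least $K^{-3}/4$ from $\mathbf u$. By (3), the others have total weight $O_K(\delta_{\mathbf a})$. The matched prototype is therefore within $O_K(\rho)$ of an input pin, and within $O_K(\rho^2)$ of any other pin.

Index the prototypes by this matching. For $l\in I$ and $j\in J_0$, define
$$\widehat\Theta_{jl}=-\frac s\rho\langle\mathbf e_j,\hat{\mathbf q}_l\rangle=O_K(1).$$

**Step 2: the norm bound limits the column sums.** Consider the weights $w$ above for the pin of an input $l$. Let $\omega$ be the total weight of the prototypes matched to the $\mathbf e_j$. The pin has norm at least $1-\rho$, so taking inner products with $\mathbf c_l$ gives
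$$1-\rho-\rho^2\le1-\omega+O_K(\rho^2).$$
Thus $\omega\le\rho+O_K(\rho^2)$.

Next, sum the $\mathbf e_j$ coordinates of the same combination. We have $w_l=1-O_K(\rho)$. The prototypes matched neither to $l$ nor to an $\mathbf e_j$ have total weight $O_K(\rho)$, and their $\mathbf e_j$ coordinates are $O_K(\rho)$. It follows that $\frac\rho s\sum_j\widehat\Theta_{jl}=\omega+O_K(\rho^2)$, and so
$$\sum_{j\in J_0}\widehat\Theta_{jl}\le s+O_K(\rho).\tag{4}$$

**Step 3: covered points solve the program.** Suppose convex weights $w$ represent $\mathbf v(\mathsf R)$ to within $\rho^2$, and put $z_l=w_l/\kappa$. The first $2p+2$ coordinates give $\mathbf Az\approx\mathbf b$. Let $\omega_j\ge0$ be the weight of the prototype matched to $\mathbf e_j$. The $\mathbf e_j$ coordinate gives
$$\omega_j+\frac{\kappa\rho}s\big(z_j-(\widehat\Theta z_I)_j\big)=O_K(\rho^2).$$
Each difference $(\widehat\Theta z_I)_j-z_j$ is therefore at least $-O_K(\rho)$. By (4) and the approximate form of (2), the sum of these differences over $J_0$ is at most $O_K(\rho)$. Hence each is $\approx0$. Discarding the added variables proves (b). $\square$

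**A shared lookup program.** The next two lemmas extend one common program. Put $R=\lfloor K/10\rfloor$ and $d=\lfloor r/100\rfloor$. The variables are:

- inputs $\alpha_i,\alpha_i'$ and fillers $\phi_i$, for $i\in[R]$;
- outputs $\pi_j,\pi_j'$, for $j\in[d]$;
- two further variables $o,o'$.

Write $\alpha=\sum_i\alpha_i$ and $\alpha'=\sum_i\alpha_i'$. A request *points to* $(i,j)$ if it demands
$$\sum_{l\in[R]}l^k(\alpha_l+\alpha_l'+\phi_l)=2i^k\quad(k=0,1,2),\qquad o=\pi_j,\qquad o'=\pi_j'.$$
For each $i$ there are two *guard* requests, both pointing to $(i,1)$. The first demands $\alpha=1$, $\alpha'=0$ and $\sum_j\pi_j'=0$. The second demands $\alpha=0$, $\alpha'=1$ and $\sum_j\pi_j=0$. So far there are $3R+2d+2$ variables and $2d+7$ forms.

The anchors of both traps will be the $K$ pins of the extended program and the $2R$ guard points. We use two facts.

**(L1)** For $\theta\in[0,1]^{R\times d}$, let $\Theta(\theta)$ be the table with $\pi_j=\sum_i\theta_{ij}\alpha_i$ and $\pi_j'=\sum_i\theta_{ij}\alpha_i'$. Given any $\alpha,\alpha'\in[0,1]$ with maximum $1$, there is an assignment that points to $(i,j)$ and has $o=\alpha\theta_{ij}$ and $o'=\alpha'\theta_{ij}$.

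To see this, set $\alpha_i=\alpha$, $\alpha_i'=\alpha'$ and $\phi_i=2-\alpha-\alpha'$, and set the other inputs and fillers to zero. In particular, $\Theta(\theta)$ satisfies the guards.

**(L2)** Suppose $\widehat\Theta$ has entries $O_K(1)$ and nearly satisfies the guards. For each $(i,j)$ there are numbers $\hat\theta,\hat\theta'=O_K(1)$ such that every approximate solution pointing to $(i,j)$ has $o\approx\alpha\hat\theta$ and $o'\approx\alpha'\hat\theta'$.

Indeed, the three moment equations give $\sum_l(l-i)^2(\alpha_l+\alpha_l'+\phi_l)\approx0$. By nonnegativity, $\alpha_l,\alpha_l'\approx0$ for $l\ne i$. The guards then force the entries of $\widehat\Theta$ from $\alpha_i$ to each $\pi_j'$, and from $\alpha_i'$ to each $\pi_j$, to be $\approx0$. Take $\hat\theta$ to be the entry from $\alpha_i$ to $\pi_j$, and $\hat\theta'$ the entry from $\alpha_i'$ to $\pi_j'$.

**Lemma A.6.** *There is a $(V,2)$-trap with $V\gtrsim Kr\min\{\ln(1/\tau),\,r\ln(2K/r)\}$.*

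*Proof.* Each table entry will hold $T$ digits of $B$ bits, where
$$B=\Big\lfloor\log_4\frac K{10d}\Big\rfloor,\qquad\beta=3\cdot2^B,\qquad T=\min\Big\{d,\Big\lfloor\frac{\ln(1/\tau)}{8\ln\beta}\Big\rfloor\Big\}.$$
Then $B,T\ge1$, $\beta^{2T}\le\tau^{-1/4}$, and $TB\asymp\min\{\ln(1/\tau),r\ln(2K/r)\}$.

**The decoder.** A *claim* about a digit $a\in\{0,\dots,2^B-1\}$ is either empty or specifies the value of one of its bits. Number the claims $0,\dots,2B$, with $0$ for the empty claim, which is always true.

For each $t\in[T]$, add variables $x_t$, $y_t$ and $\lambda_t(a,\xi,\chi)$. Here $a$ is a digit, $\xi\in\{0,1\}$, and $\chi$ is a claim that is true of $a$. Put $x_{T+1}=y_{T+1}=0$ and $Z=3a+\xi$. Write $\mathsf E_t$ for summation against $\lambda_t$. The decoder equations are
$$\mathsf E_t1=1,\qquad\mathsf E_t\xi=x_{t+1},\qquad\beta x_t=\mathsf E_tZ,\qquad\beta^2y_t=\mathsf E_t[Z^2-\xi]+y_{t+1}.\tag{5}$$
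A request makes claim $\chi_t$ at level $t$ by demanding $\mathsf E_t\chi=\chi_t$ and $\mathsf E_t\chi^2=\chi_t^2$.

**The cells.** A cell consists of an entry $(i,j)$, a level $t$ and a bit position. Thus $V=RdTB$. Each cell has two requests, $\mathsf R_0$ and $\mathsf R_1$. Both point to $(i,j)$, demand (5) at every level, and make the empty claim at levels other than $t$. In addition:

- $\mathsf R_0$ claims that the bit is $0$, and demands $\alpha=1$, $\alpha'=o$, $x_1=o$ and $y_1=o'$.
- $\mathsf R_1$ claims that the bit is $1$, and demands $\alpha'=1$, $\alpha=o'$, $x_1=o'$ and $y_1=o$.

Their points are $\mathbf v_{c,1}$ and $\mathbf v_{c,2}$. Let $\mathbf v_{c,0}$ be a copy of an anchor.

The decoder adds at most $3T4^B\le0.3K$ variables, so $n\le0.62K+2$. There are $p=2d+13+6T$ forms, so $2p+|J|+5\le18d+31\le r/4$. All coefficients are integers of absolute value at most $K^2$. The program fits.

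**(T1).** Prescribe all the bits. For an entry with digits $a_1,\dots,a_T$, define $x_t=(3a_t+x_{t+1})/\beta\in[0,1]$ and $y_t=x_t^2$, and set $\theta_{ij}=x_1$.

For a request whose claims are true, concentrate $\lambda_t$ on the digit $a_t$ and the requested claim, with $\xi$ Bernoulli of mean $x_{t+1}$. The first three equations of (5) are immediate. The last is the identity
$$(3a_t+x_{t+1})^2=9a_t^2+6a_tx_{t+1}+x_{t+1}^2 .$$
Apply (L1) with $(\alpha,\alpha')=(1,\theta_{ij})$ for $\mathsf R_0$, or with $(\theta_{ij},1)$ for $\mathsf R_1$. Then $\Theta(\theta)$ satisfies the true request of every cell, and Lemma A.5(a) gives (T1).

**(T2).** Suppose the anchors and both request points of a cell at level $t$ are $\tau$-covered. By Lemma A.5(b) and (L2), the two approximate solutions have
$$(x_1,y_1)\approx(\hat\theta,\hat\theta\hat\theta')\qquad\text{and}\qquad(x_1,y_1)\approx(\hat\theta',\hat\theta\hat\theta').$$
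Average the two solutions, and rescale each $\lambda_u$ to a probability distribution. The linear equations (5) still hold up to $O_K(\rho)$. For this averaged solution, put $G_u=y_u-x_u^2$. Then
$$G_1\approx\hat\theta\hat\theta'-\tfrac14(\hat\theta+\hat\theta')^2\le0.\tag{6}$$

On the other hand, (5) and $\xi^2=\xi$ give
$$\beta^2G_u\approx\operatorname{Var}_uZ-\operatorname{Var}_u\xi+G_{u+1},\qquad G_{T+1}=0.\tag{7}$$
Let $(a,\xi)$ and $(\tilde a,\tilde\xi)$ be independent draws from $\lambda_u$. If $a=\tilde a$, then $Z-\tilde Z=\xi-\tilde\xi$. Otherwise $|Z-\tilde Z|\ge2$. Therefore
$$\operatorname{Var}_uZ-\operatorname{Var}_u\xi=\tfrac12\mathbb E\big[(Z-\tilde Z)^2-(\xi-\tilde\xi)^2\big]\ge\tfrac32\Pr(a\ne\tilde a)\ge0 .$$

Each of the two original solutions has $\mathsf E_t(\chi-\chi_t)^2\approx0$ for its own claim $\chi_t$. It therefore puts all but $O_K(\rho)$ of its level-$t$ mass on digits that satisfy this claim. The two claims are contradictory, so the average has $\Pr(a\ne\tilde a)\ge\frac12-O_K(\rho)$ at level $t$.

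Unrolling (7) now gives
$$G_1\ge\tfrac34\beta^{-2T}-O_K(\rho)\ge\tfrac34\tau^{1/4}-O_K(\rho),$$
which contradicts (6). $\square$

**Lemma A.7.** *For every integer $H$ with $2\le H\le\tau^{-1/8}$, there is a $(V,H)$-trap with $V=Rd\asymp Kr$.*

*Proof.* The cells are the entries $(i,j)$ of the lookup program. Let $\mathcal G$ be the grid of $H$ points in $[0,1]$ with spacing $\delta=1/(H-1)\ge\tau^{1/8}$.

All requests of a cell point to it. The request for $\mathbf v_{c,0}$ demands $\alpha=\alpha'=1$ and $o=o'\in[0,1]$. The other $H$ requests are indexed by $g\in\mathcal G$ and demand
$$\alpha=1,\qquad3\alpha'-o=2-2g,\qquad3o'-2o\ge\delta^2-g^2.\tag{8}$$
This adds four forms, so the program fits.

If $o=\alpha\vartheta$ and $o'=\alpha'\vartheta$ for some $\vartheta\in[0,1]$, the two equations in (8) give $\alpha'=(\vartheta+2-2g)/3\in[0,1]$ and
$$3o'-2o+g^2=(\vartheta-g)^2.\tag{9}$$

For (T1), let $\theta_{ij}$ be the grid point whose request is omitted. By (L1) and (9), $\Theta(\theta)$ satisfies all other requests of the cell. Apply Lemma A.5(a).

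For (T2), suppose the anchors and a whole cell are $\tau$-covered. By Lemma A.5(b) and (L2), the request for $\mathbf v_{c,0}$ gives $\hat\theta\approx\hat\theta'\approx\vartheta$ for some $\vartheta\in[0,1]$. Let $g$ be the grid point nearest to $\vartheta$. The approximate forms of (8) and (9) give
$$\delta^2-O_K(\rho)\le(\vartheta-g)^2\le\delta^2/4 .$$
This is impossible, since $\delta^2\ge\tau^{1/4}$. $\square$

**Lemma A.8.** *Let $\delta=\tau^{1/8}$. For every deterministic continual learner and every integer $N<(2\delta)^{-d}$, there is an admissible sequence of $N$ users on which every round is a miss.*

*Proof.* We run $d$ copies of (8) in parallel. The inputs are $\alpha_j,\alpha_j'$, and their partner outputs are $o_j,o_j'$, for $j\in[d]$. There are three kinds of request.

- For each input, a guard sets it to $1$, all other inputs to $0$, and all outputs except its partner to $0$.
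- One further guard sets all inputs to $1$ and demands $o_j=o_j'\in[0,1]$ for all $j$.
- For each $\mathbf g\in[0,1]^d$, the request $\mathsf R_{\mathbf g}$ demands $\alpha_j=1$ and $3\alpha_j'-o_j=2-2g_j$ for all $j$, together with $\sum_j(3o_j'-2o_j)\ge\delta^2-\|\mathbf g\|^2$.

The program has $4d$ variables and $6d+1$ forms, so it fits. For $\boldsymbol\theta\in[0,1]^d$, the table with $o_j=\theta_j\alpha_j$ and $o_j'=\theta_j\alpha_j'$ satisfies all guards. By (9), it satisfies $\mathsf R_{\mathbf g}$ whenever $\|\boldsymbol\theta-\mathbf g\|\ge\delta$.

We build the sequence by simulating the learner. If the announced hull fails to $\tau$-cover a pin or a guard point, present that point.

Otherwise, apply Lemma A.5(b). The guards force $\widehat\Theta$ to be diagonal up to $O_K(\rho)$, with both entries of index $j$ approximately equal to some $\vartheta_j\in[0,1]$. If $\widehat\Theta$ nearly satisfied $\mathsf R_{\boldsymbol\vartheta}$, then (9) would give $\delta^2\le O_K(\rho)$, which is false. So $\mathbf v(\mathsf R_{\boldsymbol\vartheta})$ is not $\tau$-covered, and we present it.

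Every round is a miss. Each round excludes a set of vectors $\boldsymbol\theta$ of volume at most $(2\delta)^d$, so some $\boldsymbol\theta\in[0,1]^d$ survives all $N$ rounds. By Lemma A.5(a), the hull of a single $\mathbf Q^*\in\mathcal Q$ contains the whole sequence. Since $d\asymp r$, we have $(2\delta)^{-d}=(1/\tau)^{\Omega(r)}$, as Theorem 3 requires. $\square$
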